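# The ISS Small-Gain Condition for Networks with Additive Gains Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the small-gain condition for networks of input-to-state stable (ISS) systems, in its summation form, is coNP-hard to verify. This holds even if each subsystem is driven by at most two others and all gains are $s/2$, $s$, $2s$, $s^2$ or $\sqrt s$, except for a single gain $\sqrt{1+s}-1$. If a matrix of these six gains satisfies or violates the condition with relative margin $\varepsilon$, we decide which is the case in time $\varepsilon^{-1/2}$, up to a factor polynomial in the network size and $\log(1/\varepsilon)$. Under the strong exponential time hypothesis the exponent $1/2$ is optimal. For a class of networks of scalar systems with these gains, the same exponent governs, unconditionally, the worst-case number of analytic pieces along a ray of a Lyapunov function built from the gains alone. As an application, deciding global asymptotic stability of cooperative quadratic systems on the positive orthant is coNP-hard.

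**Keywords** Small-gain condition – input-to-state stability – computational complexity – Lyapunov functions – cooperative systems

**MSC-classification:** 93D25 (Primary) 68Q17, 93A15, 93D30, 34C12 (Secondary)

## 1 Introduction

Small-gain theorems replace the stability analysis of a large system by a test on the gains of its parts. Their use for large networks therefore depends on the cost of this test.

For two ISS systems the test is the loop condition of Jiang, Teel and Praly [13]. Dashkovskiy, Rüffer and Wirth [6] extended it to arbitrary networks. They collect the gains in a monotone operator $\Gamma$ and require a robust form of
$$\Gamma(s)\not\ge s\qquad\text{for all } s\ge0,\ s\ne0 .$$
For linear gains this says that the spectral radius is below one, and a single positive vector then yields a Lyapunov function for the network. The authors present their condition as a nonlinear version of the spectral test and ask for a corresponding Lyapunov construction.

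The qualitative side is now well understood. In [7] the Lyapunov function is obtained from a path along which $\Gamma(s)<s$. Conversely, gains that violate the displayed condition are realized by some network that is not ISS, see for example [15].

Less is known about verification. In [17] and [8] homotopy methods are used to check the condition on bounded order intervals. If gains are combined by maximization instead of summation, the condition reduces to one on cycles [14]. The recent survey [12] describes the matrix condition as generally not easy to verify, in contrast to the cycle condition. We are not aware of an earlier hardness theorem behind this assessment.

Lower bounds are known in other settings. Deciding asymptotic stability is hard for cubic [1] and for quadratic [5] vector fields, and undecidable for homogeneous polynomial ones [19]. In [2] the complexity of Lyapunov functions for switched systems is bounded from below. These results are not restricted to monotone systems with additive couplings, so they do not apply to gain operators.

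In this paper we fix six simple gains and obtain three results.

- The condition is coNP-hard as soon as one entry of the gain matrix is not a power function (Theorem 3).
- With relative margin $\varepsilon$ the condition can be decided in time essentially $\varepsilon^{-1/2}$ (Theorem 8). No smaller exponent is possible under the strong exponential time hypothesis (Theorem 3).
- A Lyapunov function that depends only on the gains may need essentially $\varepsilon^{-1/2}$ analytic pieces along a ray. For the irreducible networks of scalar systems that we consider, this many suffice (Theorem 12). No complexity hypothesis is used here.

The hard instances have very small margins. By Theorem 8 this cannot be avoided unless P = NP.

Several tools are borrowed. Exponentially fine polygons with short descriptions occur in the work of Ben-Tal and Nemirovski [4] and, for circuits of Minkowski sums and convex hulls, of Hrubeš and Yehudayoff [10]. The encoding of truth assignments by residues is due to Stockmeyer and Meyer [21], and Plaisted [16] used such an encoding on the circle. Our algorithm is a variant of the condensation method of geometric programming [3]. The new step in the lower bounds is to compare such polygons with a circle by means of a monotone feedback loop, while keeping control of the margin.

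Section 2 states the problem, and Section 3 contains the three theorems. In Section 4 we compare them with the tractable cases. Section 5 treats cooperative systems, and Section 6 closes with open questions.

## 2 Problem description

**Notation.** For vectors, $x\ge y$ and $x>y$ are meant in every component. Maxima, exponentials and natural logarithms of vectors are also taken componentwise. We write $\mathbf 1=(1,\dots,1)^T$, and $\mathbf e_i$ for the unit vectors. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

**Problem statement.** Consider $n$ subsystems that satisfy
$$|x_i(t)|\le\beta_i(|x_i(0)|,t)+\sum_{j}\gamma_{ij}(\|x_{j,[0,t]}\|_\infty)+\gamma(\|u\|_\infty),\tag{1}$$
with $\beta_i\in\mathcal{KL}$, $\gamma\in\mathcal K$, $\gamma_{ij}\in\mathcal K\cup\{0\}$ and $\gamma_{ii}=0$. The gain matrix $\Gamma=(\gamma_{ij})$ acts on $\mathbb R^n_+$ by $\Gamma_i(s)=\sum_j\gamma_{ij}(s_j)$. It is *irreducible* if the graph of its nonzero entries is strongly connected. By [6, Theorem 4] the network is ISS if
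$$(\Gamma\circ D)(s)\not\ge s\quad\text{for all } s\in\mathbb R^n_+\setminus\{0\}\tag{2}$$
holds for some $D=\operatorname{diag}(\mathrm{Id}+\alpha_i)$ with $\alpha_i\in\mathcal K_\infty$.

We take the nonzero gains from the list
$$\mathcal G=\{s/2,\ s,\ 2s,\ s^2,\ \sqrt s,\ h\},\qquad h(s):=\sqrt{1+s}-1 ,$$
so that $\Gamma$ is just a directed graph with six kinds of edges. To measure margins, define
$$\rho(\Gamma):=\sup\{\lambda\ge0:\ \Gamma(s)\ge\lambda s\text{ for some } s\in\mathbb R^n_+\setminus\{0\}\}\in[0,\infty].$$
For linear gains this is the spectral radius [6, Remark 8].

If $\rho(\Gamma)>1$, then (2) fails. If $\rho(\Gamma)<1$, then (2) holds with $D=\lambda\,\mathrm{Id}$ for any $\lambda>1$ with $\lambda^2\rho(\Gamma)<1$, because $\Gamma(\lambda s)\le\lambda^2\Gamma(s)$.

**Definition 1.** An instance of the problem SG consists of a gain matrix with entries in $\mathcal G\cup\{0\}$ and a number $\varepsilon\in\{\frac12,\frac14,\dots\}$, written in binary. It is promised that $\rho(\Gamma)\le e^{-\varepsilon}$ or $\rho(\Gamma)\ge e^{\varepsilon}$. The task is to decide whether the first case holds.

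**Additional preliminaries.** Our examples have a special form.

**Definition 2.** A gain matrix is *elementary* if each row has one of the following types, where $j,k\ne i$ and $j=k$ is allowed.

| type | $\Gamma_i(s)$ | $a_i(x_i)$ | $b_i(x)$ |
|---|---|---|---|
| (a) | $s_j+s_k$ | $x_i$ | $x_j+x_k$ |
| (b) | $s_j/2$ | $2x_i$ | $x_j$ |
| (c) | $s_j^2$ | $x_i$ | $x_j\lvert x_j\rvert$ |
| (d) | $\sqrt{s_j}$ | $x_i\lvert x_i\rvert$ | $x_j$ |
| (e) | $h(s_j)$ | $2x_i+x_i\lvert x_i\rvert$ | $x_j$ |

The last two columns define the associated networks of scalar systems
$$\dot x_i=\lambda_i\big(-a_i(x_i)+\kappa_i b_i(x)+u\big),\qquad \lambda_i>0,\quad\kappa_i\in[0,1].\tag{3}$$

Every network (3) satisfies (1) with gain matrix $\Gamma$. Indeed, on the positive orthant $\Gamma_i=a_i^{-1}\circ b_i$, and $a_i$ is superadditive. If $|x_j|\le s_j$ for $j\ne i$, put
$$c=a_i^{-1}(b_i(s)+\|u\|_\infty)\le\Gamma_i(s)+a_i^{-1}(\|u\|_\infty).$$
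Then $z=|x_i|-c$ satisfies $\dot z\le-\lambda_ia_i(z)$ while $z>0$, which gives (1).

The *strong exponential time hypothesis* (SETH) [11] states that for each $c<1$ there is a $k$ such that satisfiability of $k$-CNF formulas in $m$ variables cannot be decided in time $O(2^{cm})$.

We use three known facts.

**(F1)** A nonempty polyhedron in $\mathbb R^n$, given by rational inequalities of encoding length at most $\ell$ each, contains a point of encoding length at most $4n^2\ell$ [18, Theorem 10.2].

**(F2)** A Lipschitz convex function that can be evaluated to any prescribed precision in polynomial time can be minimized over a rational box up to an additive error $\eta$. The time is polynomial in $\log(1/\eta)$ and the encoding length of the data, including the Lipschitz constant [9, Chapter 4].

**(F3)** Let $\Gamma$ be irreducible with entries in $\mathcal K_\infty\cup\{0\}$, and let $\Gamma(s)\not\ge s$ for all $s\ne0$. Then there is $\sigma\in\mathcal K_\infty^n$ with $\Gamma(\sigma(r))<\sigma(r)$ for all $r>0$ [7, Theorem 5.2].

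## 3 Main results

### 3.1 Lower bounds for verification

**Theorem 3.** The following statements hold even for irreducible elementary gain matrices with exactly one entry $h$.

1. The problem SG is coNP-hard, and so is deciding condition (2).
2. Under SETH there is no $\mu<1/2$ for which SG can be solved in time $\varepsilon^{-\mu}(n+\log\frac1\varepsilon)^{O(1)}$.

**Remark 4.** In the hard instances every cycle passes through subsystem 1. The difficulty thus lies in one scalar inequality $\gamma(r)<r$ for an explicitly given loop gain.

The proof uses two kinds of circuits. Both have inputs $X,Y\ge0$ and a finite sequence of gates. Each gate acts on inputs or earlier gates, and the last gate is the output.

- An *ideal circuit* has gates for the sum of two values, the maximum of two values, and multiplication by a constant in $[\frac18,1]$.
- An *elementary circuit* has gates of types (a)–(d). Each gate must compute a homogeneous function of $(X,Y)$ of degree at least one, and the output must have degree one.

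The *profile* of a circuit $C$ is $\hat C(\theta)=C(\cos\theta,\sin\theta)$ for $0\le\theta\le\pi/2$. We put $J=[\frac12,1]$ and
$$P_{\omega,\varphi}(\theta):=\cos\operatorname{dist}(\theta,\varphi+\omega\mathbb Z).$$

**Lemma 5.** For $0<\omega\le\frac12$ and $\varphi\in\mathbb R$ there is an ideal circuit $C_{\omega,\varphi}$ with $O(\log\frac1\omega)$ gates such that $\hat C_{\omega,\varphi}\le P_{\omega,\varphi}$ on $[0,\pi/2]$, with equality on $J$.

*Proof.* We construct the circuits for the offsets $\varphi$ and $\varphi+\omega/2$ together.

First let $\frac14<\omega\le\frac12$. Take the maximum of $X\cos\vartheta+Y\sin\vartheta$ over the at most four points $\vartheta\in(\varphi+\omega\mathbb Z)\cap[\frac14,\frac54]$. The coefficients lie in $[\frac18,1]$, and the profile is $\max_\vartheta\cos(\theta-\vartheta)\le P_{\omega,\varphi}(\theta)$. For $\theta\in J$ a nearest point of $\varphi+\omega\mathbb Z$ is among the $\vartheta$, so equality holds. The second offset is treated in the same way.

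To pass from $\omega$ to $\omega/2$ we use
$$P_{\omega/2,\varphi}=\max\{P_{\omega,\varphi},\,P_{\omega,\varphi+\omega/2}\},\qquad
P_{\omega/2,\varphi+\omega/4}=\frac{P_{\omega,\varphi}+P_{\omega,\varphi+\omega/2}}{2\cos(\omega/4)} .\tag{4}$$
The first identity is clear. For the second, let $d=\operatorname{dist}(\theta,\varphi+\omega\mathbb Z)$. The numerator equals
$$\cos d+\cos(\omega/2-d)=2\cos(\omega/4)\cos(d-\omega/4),$$
and $|d-\omega/4|$ is the distance from $\theta$ to $\varphi+\omega/4+(\omega/2)\mathbb Z$.

Each halving costs three gates. These are monotone, so they preserve the inequality on $[0,\pi/2]$ as well as the equality on $J$. ∎

**Lemma 6.** For an ideal circuit $C$ with $S$ gates and $0<\eta\le\frac14$, there is an elementary circuit $E$ with $O(S\log(S/\eta))$ gates such that
$$e^{\eta}C\le E\le e^{3\eta}C .$$

*Proof.* Append a doubling and a multiplication by $e^{2\eta}/2$, so that the output is $e^{2\eta}C$. Let $\nu$ be the least integer with $(S+2)2^{4-\nu}\le\eta$, and let $N=2^\nu$.

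Replace each $\max\{a,b\}$ by $(a^N+b^N)^{1/N}$. This takes $2\nu$ squarings, one sum and $\nu$ square roots, and all degrees lie between $1$ and $N$. The value changes by a factor in $[1,2^{1/N}]$.

Replace each constant by a multiple of $2^{-\nu}$ in $(0,1)$ at distance at most $2^{-\nu}$. Multiplication by such a number takes at most $\nu$ halvings and $\nu$ sums.

Since the constants are at least $\frac18$, each replacement changes the logarithm of a gate's value by at most $2^{4-\nu}$. Ideal gates are monotone and homogeneous of degree one, so these errors at most add up. Their total is at most $\eta$. ∎

For rational $\omega,\varphi,\eta$, the constants in these two lemmas can be computed to $\nu$ bits in polynomial time. Hence so can the circuits. We discard all gates that do not lead to the output.

Next we close the loop. Let $E$ be an elementary circuit that uses both inputs. Define a gain matrix $\Gamma^E$ by
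$$\Gamma_2(s)=s_1^2,\qquad\Gamma_3(s)=h(s_2),\qquad\Gamma_4(s)=2s_3,\qquad\Gamma_5(s)=\sqrt{s_4},$$
and feed $X=s_5$ and $Y=s_3$ into $E$. The last gate of $E$ defines row $1$, and the other gates define rows $6,\dots,n$ in their order. This matrix is elementary and irreducible, and it has exactly one entry $h$.

**Lemma 7.** Let $\eta>0$.

1. If $\hat E\le e^{-\eta}$ on $(0,\pi/2)$, then $\rho(\Gamma^E)\le e^{-\eta/(n+1)}$.
2. If $\hat E(\theta)\ge e^{\eta}$ for some $\theta\in(0,\pi/2)$, then $\rho(\Gamma^E)\ge e^{\eta/(n+1)}$.

*Proof.* Write $\Gamma=\Gamma^E$. Each row $i\ge2$ depends only on smaller indices. For $r\ge0$ and $\tau\in\mathbb R$ we may therefore define $\xi^\tau(r)$ by
$$\xi_1^\tau=r,\qquad \xi^\tau_i=e^\tau\,\Gamma_i(\xi^\tau)\quad(i\ge2).$$
Put $\xi=\xi^0$ and $y=h(r^2)$. Then $\xi_3=y$, $\xi_5=\sqrt{2y}$ and $\xi_5^2+\xi_3^2=2y+y^2=r^2$. Hence
$$(\xi_5,\xi_3)=r\,(\cos\theta(r),\sin\theta(r)),\qquad \Gamma_1(\xi(r))=r\,\hat E(\theta(r)),\tag{5}$$
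where $\theta(r)=\arctan\sqrt{y/2}$ is an increasing bijection from $(0,\infty)$ to $(0,\pi/2)$.

Let $d_i$ be the degree of gate $i$ for $i\ge6$, and let $d_i=1$ for $i\le5$. For $r>0$ put $\Delta_i=|\log(\xi_i^\tau/\xi_i)|/d_i$. Then $\Delta_1=0$ and $\Delta_2=|\tau|$. For $i\ge3$ we have
$$\Delta_i\le|\tau|+\max_{j<i}\Delta_j .$$
For row 3 this follows from the concavity of $h$, and for rows 4 and 5 it is immediate. For the gates it holds because $d_i\ge1$, and because a square or a root scales the logarithmic error and the degree by the same factor. The same reasoning applied to the output gate gives
$$\big|\log\Gamma_1(\xi^\tau(r))-\log\Gamma_1(\xi(r))\big|\le n|\tau|.\tag{6}$$

For the first claim, let $\Gamma(s)\ge e^{-\tau}s$ with $s\ne0$ and $\tau\ge0$. By induction on the index, $s\le\xi^\tau(r)$ with $r=s_1$. In particular $r>0$. By (5) and (6),
$$r\le e^\tau\Gamma_1(\xi^\tau(r))\le e^{(n+1)\tau-\eta}\,r ,$$
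so $\tau\ge\eta/(n+1)$.

For the second claim, take $r$ with $\theta(r)=\theta$, and put $\tau=\eta/(n+1)$ and $s=\xi^{-\tau}(r)$. Then $\Gamma_i(s)=e^\tau s_i$ for $i\ge2$, and $\Gamma_1(s)\ge e^{\eta-n\tau}r=e^\tau s_1$. ∎

*Proof (of Theorem 3).* Consider a CNF formula with $m$ variables and $q$ nonempty clauses. By adding unused variables and repeating clauses we may assume that $m$ is large and that $q$ is a power of two.

*Assignments as angles.* Put $\ell=\lceil2\log_2m\rceil$ and split the variables into $\lceil m/\ell\rceil$ blocks of size at most $\ell$. Give each block $b$ its own prime $p_b\in(2^\ell,2^{\ell+1})$. There are enough such primes by the prime number theorem. Let
$$M=\prod_bp_b\le2^{m+m/\ell+\ell+1},\qquad\delta=\frac1{2M}.$$
An integer $t$ encodes the assignment in which the variables of block $b$ are the lowest binary digits of $t\bmod p_b$. By the Chinese remainder theorem every assignment is encoded by some $t\in[M,2M)$, and for such $t$ we have $t\delta\in J$.

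*The circuit.* Let $Z_j$ be the set of integers whose assignment satisfies clause $j$. It is a union of at most $\sum_bp_b=O(m^3)$ classes $a+p_b\mathbb Z$. Let $C_j$ be the maximum of the corresponding circuits $C_{p_b\delta,\,a\delta}$ from Lemma 5. Then
$$\hat C_j(\theta)\le\cos\operatorname{dist}(\theta,\delta Z_j),$$
with equality on $J$. Form $C=\frac1q\sum_jC_j$ by sums and halvings. This ideal circuit has $O(qm^4)$ gates.

If the formula is satisfiable, then $\hat C(t\delta)=1$ for some $t\delta\in J$.

Suppose it is not satisfiable, and let $\theta\in[0,\pi/2]$. An integer nearest to $\theta/\delta$ lies outside some $Z_j$, and then $\operatorname{dist}(\theta,\delta Z_j)\ge\delta/2$. Since $1-\cos(\delta/2)\ge\delta^2/9$, we obtain
$$\hat C(\theta)\le1-\frac{\delta^2}{9q}\le e^{-4\eta},\qquad\eta:=\frac1{144\,qM^2}.$$

*The gain matrix.* Apply Lemma 6 to $C$ and $\eta$, and form $\Gamma^E$. Let $\varepsilon$ be the largest power of two not exceeding $\eta/(n+1)$. By Lemma 7,
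$$\text{unsatisfiable}\ \Rightarrow\ \rho(\Gamma^E)\le e^{-\varepsilon},\qquad\text{satisfiable}\ \Rightarrow\ \rho(\Gamma^E)\ge e^{\varepsilon}.$$
The construction takes time polynomial in $m$ and $q$. This proves the first statement.

For a $k$-CNF formula with fixed $k$ we may assume $q=O(m^k)$. Then $n$ is polynomial in $m$, and $\varepsilon^{-1}\le2^{(2+o(1))m}$. An algorithm as in the second statement, with $0<\mu<1/2$, would decide satisfiability in time $2^{(2\mu+o(1))m}$ for every $k$. This contradicts SETH. ∎

### 3.2 A matching algorithm

**Theorem 8.** For arbitrary gain matrices with entries in $\mathcal G\cup\{0\}$, the problem SG can be solved in time $\varepsilon^{-1/2}(n+\log\frac1\varepsilon)^{O(1)}$. If no entry equals $h$, the factor $\varepsilon^{-1/2}$ can be omitted.

We work in logarithmic coordinates. Put $\eta=\varepsilon/14$ and $\Phi(z)=\log\Gamma(e^z)$, with $\log0=-\infty$. For each nonzero gain let $\psi_{ij}(x)=\log\gamma_{ij}(e^x)$.

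We choose functions $\tilde\psi_{ij}$ with
$$\psi_{ij}\le\tilde\psi_{ij}\le\psi_{ij}+\eta ,$$
each a minimum of affine functions with slopes in $[\frac12,2]$ and rational coefficients of $O(\log\frac1\eta)$ bits. For a power function one affine function suffices.

For $h$ we have $\psi''(x)=-\frac14e^x(1+e^x)^{-3/2}$, so $\psi$ is concave and $|\psi''(x)|\le\frac14e^{-|x|/2}$. Therefore its asymptotes $x-\log2$ and $x/2$ are accurate to $\eta/4$ on the respective sides of the interval $|x|\le2\log(4/\eta)$. Inside this interval we use tangents with rational slopes at points at most $\sqrt\eta$ apart. Rounding all intercepts upwards gives $\tilde\psi$, with
$$K=O\big(\varepsilon^{-1/2}\log\tfrac1\varepsilon\big)$$
breakpoints. Define $\tilde\Phi_i(z)=\log\sum_j\exp\tilde\psi_{ij}(z_j)$, where the sum runs over the nonzero gains. Then $\Phi\le\tilde\Phi\le\Phi+\eta\mathbf 1$.

Two lemmas confine the search to a bounded box.

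**Lemma 9.** There is an integer $L_1$, computable from $n$ and $\varepsilon$ in time polynomial in $n+\log\frac1\varepsilon$, with the following property. If $\rho(\Gamma)\ge e^\varepsilon$, then $\Gamma(s)\ge s$ for some $s\ne0$ whose nonzero components lie in $[e^{-L_1},e^{L_1}]$.

*Proof.* Take $s\neq0$ with $\Gamma(s)\ge e^{7\eta}s$, and let $I$ be its support. For $i,j\in I$, let $\pi_{ij}$ be $\min\{1,e^{-2\eta}\gamma_{ij}(s_j)/s_i\}$, rounded down to a multiple of $1/\lceil n/\eta\rceil$. Then $\sum_j\pi_{ij}\ge1$, because either some term equals one or the sum is at least $e^{5\eta}-\eta$.

Whenever $\pi_{ij}>0$, choose a rational $t_{ij}\in[\log\pi_{ij}+\eta,\ \log\pi_{ij}+2\eta]$ with $O(\log\frac n\eta)$ bits, and impose
$$z_i+t_{ij}\le\tilde\psi_{ij}(z_j).$$
Since $\tilde\psi_{ij}$ is a minimum of affine functions, this is a system of linear inequalities in $(z_i)_{i\in I}$. It is solved by $z_i=\log s_i$.

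Every solution satisfies $\gamma_{ij}(e^{z_j})\ge\pi_{ij}e^{z_i}$. Hence $e^z$, extended by zeros, is a vector $s'$ with $\Gamma(s')\ge s'$. Now apply (F1). ∎

The next lemma is a quantitative form of the argument in [6, Lemma 6]. Fix an integer $c_0\ge\log(12n/\varepsilon)$ of the same order, and let $\chi(x)=\max\{2x,x/2\}+c_0$.

**Lemma 10.** Let $\rho(\Gamma)\le e^{-\varepsilon}$ and $b\in\mathbb R$. Then $z\le\max\{b\mathbf 1,\Phi(z)+\frac\varepsilon2\mathbf 1\}$ implies $z\le\chi^n(b)\mathbf 1$, where $\chi^n$ is the $n$-th iterate.

*Proof.* Put $s=e^z$. Let $a\ge b$, and suppose that $I=\{i:z_i>a\}$ is not empty. Write $s=s_I+s_{I^c}$, where the summands are supported on $I$ and on its complement.

By the definition of $\rho$, some $i\in I$ satisfies $\Gamma_i(s_I)\le e^{-\varepsilon}s_i$. By assumption $\Gamma_i(s)\ge e^{-\varepsilon/2}s_i$. Since the gains are added,
$$\frac\varepsilon6\,s_i\le(e^{-\varepsilon/2}-e^{-\varepsilon})s_i\le\Gamma_i(s_{I^c})\le2n\max\{e^{2a},e^{a/2}\}.$$
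Thus $z_i\le\chi(a)$. Replacing $a$ by $\chi(a)>a$ therefore removes at least one index from $I$. Starting from $a=b$, the set is empty after $n$ steps. ∎

*Proof (of Theorem 8).* Enlarge $L_1$ so that it is positive and exceeds all breakpoints. Put $L_2=2^n(L_1+2c_0+2)$. Iterating the two branches of $\chi$ gives
$$\chi^n(L_1)\le L_2,\qquad\chi^n(1-L_2)\le2c_0+2^{-n}(1-L_2)<-L_1.\tag{7}$$
With $B=(2nL_2+nK+1)/\eta$, define
$$v(w)=\max\Big\{0,\ \max_i\big(\tilde\Phi_i(w)+5\eta-w_i\big)\Big\},\qquad F(w)=\sum_iw_i+Bv(w).$$

For $z\in\mathbb R^n$, let $\Phi^z,v^z,F^z$ arise from $\tilde\Phi,v,F$ by replacing each $\tilde\psi_{ij}$ with its affine piece at $z_j$, taking the left piece at a breakpoint. These functions are convex. They dominate $\tilde\Phi,v,F$ and agree with them at $z$. Note also that $v$ itself is convex on $[L_1,L_2]^n$.

*The algorithm.*

1. Find $z^0\in[L_1,L_2]^n$ that minimizes $v$ on this box up to $\eta$. Evaluate $v(z^0)$ up to $\eta$, and reject if the result exceeds $2\eta$.
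2. Given $z^k$, find $z^{k+1}$ that minimizes $F^{z^k}$ up to $\eta$ on the box $-L_2\mathbf 1\le w\le z^k$. Repeat until $\Phi^{z^{k+1}}=\Phi^{z^k}$.
3. Accept if the last point $z$ satisfies $z<-L_1\mathbf 1$. Otherwise reject.

The points $z^k$ decrease. In each round but the last, some coordinate moves to a lower affine piece, so there are at most $nK+1$ rounds. By (F2) this gives the stated running time. Without $h$ we may take $K=0$.

*If $\rho(\Gamma)\ge e^\varepsilon$, the algorithm rejects.* Suppose that it accepts, so that $v(z^0)\le3\eta$. On the segment from $z^k$ to $z^{k+1}$, convexity gives $F\le F^{z^k}\le F(z^k)+\eta$. Every point $w$ of the polygonal line through the $z^k$ therefore satisfies
$$v(w)\le v(z^0)+\frac{2nL_2+(nK+1)\eta}{B}\le4\eta ,$$
and hence $\Gamma(e^w)<e^w$.

Take $s$ from Lemma 9. The inequality $e^w\ge s$ holds at the start of the line and fails at its end. At the last point where it holds, $e^{w_i}=s_i$ for some $i$. Then
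$$s_i\le\Gamma_i(s)\le\Gamma_i(e^w)<e^{w_i}=s_i,$$
a contradiction.

*If $\rho(\Gamma)\le e^{-\varepsilon}$, the algorithm accepts.* Iterate the map $y\mapsto\max\{L_1\mathbf 1,\Phi(y)+7\eta\mathbf 1\}$ from $L_1\mathbf 1$. The iterates are nondecreasing, so each satisfies the hypothesis of Lemma 10 with $b=L_1$. By (7) they converge to some $y\in[L_1,L_2]^n$, and $v(y)=0$. Thus $v(z^0)\le\eta$, and step 1 does not reject.

The last point $z$ minimizes $F^z$ up to $\eta$ on the last box. Lowering $z_i$ to $\max\{-L_2,\tilde\Phi_i(z)+5\eta\}$, if this value is smaller, stays in the box and does not increase $v^z$. Hence $z_i$ exceeds this value by at most $\eta$. It follows that
$$z\le\max\{(1-L_2)\mathbf 1,\ \Phi(z)+7\eta\mathbf 1\}.$$
Lemma 10 and (7) give $z<-L_1\mathbf 1$. ∎

### 3.3 Lyapunov functions built from the gains

The constructions in [6, Theorem 11] and [7] combine Lyapunov functions of the subsystems by a formula that involves only the gains. For the networks (3), with subsystem functions $|x_i|$, such a formula has to work for all $\lambda_i$ and $\kappa_i$. This motivates the following notion, which assumes no separable form.

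**Definition 11.** Let $\Gamma$ be elementary. A continuous function $W:\mathbb R^n_+\to\mathbb R_+$ is a *common Lyapunov function* for $\Gamma$ if it decreases strictly along every nonzero solution in $\mathbb R^n_+$ of every network (3) with $u=0$.

For linear gains, the function from [6] is linear on every ray.

**Theorem 12.**

1. Let $\Gamma$ be elementary and irreducible with $\rho(\Gamma)\le e^{-\varepsilon}$, where $0<\varepsilon\le\frac12$. Then it has a proper, positive definite common Lyapunov function that consists of $O(n^3\varepsilon^{-1/2}\log\frac1\varepsilon)$ pieces of power functions on each ray.
2. For every $m\ge2$ there is such a $\Gamma$, with exactly one entry $h$ and
$$n=O(m^2),\qquad\varepsilon=\frac{4^{-m}}{128(n+1)},$$
for which the following holds. For every common Lyapunov function $W$ there is a ray $\{rs:r>0\}$ on which $r\mapsto W(rs)$ fails to be real analytic at $2^{m-2}$ or more points.

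The lower bound is at least $2^{c\sqrt n}$ for large $m$ and some $c>0$. It also equals $\varepsilon^{-1/2}$ up to a factor of order $\sqrt n$.

*Proof.* *Upper bound.* We may assume that $\varepsilon$ is a power of two, and we use the notation of Subsection 3.2. Apply (F3) to $e^{2\eta}\Gamma$. The curve $\log\sigma$ then lies in the closed set
$$A=\{z:\tilde\Phi(z)+\eta\mathbf 1\le z\}.$$
The $K$ breakpoints chosen for $h$ cut $\mathbb R^n$ into closed boxes, and $A$ meets each box in a convex set. The curve increases strictly in every component, so it changes boxes at most $nK$ times. Replace each bounded arc between changes by its chord.

The upper unbounded arc lies in a closed convex subset of $A$. This subset contains a half-line from the initial point of the arc in some direction $d\ge0$, $d\ne0$. If $\gamma_{ij}\ne0$ and $d_j>0$, the inequality defining $A$ forces $d_i>0$. Hence $d>0$ by irreducibility. For the lower unbounded arc we likewise find a nonzero $d\le0$. Here $\gamma_{ij}\ne0$ and $d_i<0$ force $d_j<0$, so $d<0$.

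We obtain a piecewise linear curve $\zeta:\mathbb R\to A$ with at most $nK$ corners, whose components are increasing bijections. Put
$$W(s)=\max_i\exp\zeta_i^{-1}(\log s_i),$$
where a term with $s_i=0$ is zero.

For $x\ne0$ we have $x\le e^{\zeta(\log W(x))}$, with equality in every component $i$ that attains the maximum. For these components $\Gamma_i(x)<x_i$, and so $\dot x_i<0$ in (3). Thus $W$ decreases strictly. On a ray, $\log W$ is a maximum of at most $n$ piecewise linear functions of $\log r$, each with at most $nK$ corners. It has at most $n(n^2K+1)$ pieces.

*Lower bound.* Let $\omega=2^{-m}$ and $\eta=\omega^2/128$. Apply Lemma 6 to $C_{\omega,0}$ and to $C_{\omega,\omega/2}$, obtaining $E'$ and $E''$. Form $E=(E'+E'')/2$ with one sum and one halving. By (4),
$$\hat E\le e^{3\eta}\cos(\omega/4)\le e^{3\eta-\omega^2/32}=e^{-\eta}.$$
By Lemma 7, the matrix $\Gamma=\Gamma^E$ has the stated size and margin. Let $p$ and $q$ be the indices of the outputs of $E'$ and $E''$, so that $\Gamma_n(s)=s_p+s_q$ and $\Gamma_1(s)=s_n/2$. In the notation of (5), for $\theta(r)\in J$ we have
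$$\theta(r)\in\omega\mathbb Z\ \Rightarrow\ \xi_p(r)>r,\qquad\theta(r)\in\tfrac\omega2+\omega\mathbb Z\ \Rightarrow\ \xi_q(r)>r.\tag{8}$$

Let $W$ be a common Lyapunov function. It has the following property.

$(\ast)$ Replacing $s_i$ by any number in $[0,\max\{s_i,\Gamma_i(s)\}]$ does not increase $W(s)$.

To see this, take $\lambda_i=1$ in (3) and let the other $\lambda_j$ tend to zero. By continuous dependence, $W$ does not increase along the limiting solutions, in which only $x_i$ moves. This component tends to $0$ if $\kappa_i=0$, and to $\Gamma_i(s)$ if $\kappa_i=1$. Continuity of $W$ gives $(\ast)$.

In particular $W$ is monotone. Moreover $s<s'$ implies $W(s)<W(s')$, since a solution starting at $s'$ stays above $s$ for a short time. Applying $(\ast)$ for $i=2,\dots,n$ in turn, together with monotonicity, shows that $W(r\mathbf e_1)=W(\xi(r))$. This is a strictly increasing function of $r$, because all components of $\xi$ are. Now consider
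$$g(r)=W\big(r(\mathbf e_1+\mathbf e_p)\big)-W(r\mathbf e_1).$$

If $\xi_p(r)>r$, then $r\mathbf e_1\le r(\mathbf e_1+\mathbf e_p)\le\xi(r)$. Hence $g(r)=0$.

If $\xi_q(r)>r$, start at $r(\mathbf e_1+\mathbf e_p)$ and replace $s_i$ by $\max\{s_i,\Gamma_i(s)\}$ for $i=2,\dots,n,1$ in this order. The resulting vector has $s_n\ge r+\xi_q(r)>2r$, so its first component is some $r'>r$. By $(\ast)$,
$$W\big(r(\mathbf e_1+\mathbf e_p)\big)\ge W(r'\mathbf e_1)>W(r\mathbf e_1).$$
Hence $g(r)>0$.

By (8), $g$ vanishes in a neighborhood of each of the $2^{m-1}+1$ points with $\theta(r)\in J\cap\omega\mathbb Z$, and it is positive somewhere between any two consecutive ones. By the identity theorem, $g$ fails to be analytic at some point in each of the $2^{m-1}$ gaps. One of its two terms accounts for at least half of these points. ∎

This theorem counts pieces and does not bound the size of a circuit that evaluates $W$. Nor does it restrict Lyapunov functions that use further data of the subsystems, such as their decay rates.

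## 4 Interpretation of the lower bounds

### 4.1 Connections to known results

In the linear case a vector $s>0$ with $\Gamma s<s$ certifies (2). By Theorem 3, unless NP = coNP, gains from $\mathcal G$ admit no complete system of certificates for (2) that have polynomial size and can be checked in polynomial time. One gain is responsible for this, since without the entry $h$ the problem SG is polynomial by Theorem 8.

Summation is also essential. Take a matrix with entries in $\mathcal G\cup\{0\}$ and at most one entry $h$, and combine the gains by maximization. The small-gain condition then says that the composed gain along every closed walk is below the identity, and it suffices to check simple cycles [14].

A walk of length at most $n$ that avoids $h$ has gain $2^bs^{2^k}$, where $|k|\le n$ and $b$ is a dyadic rational with $O(n)$ bits. Dynamic programming finds the largest $b$ for each pair of endpoints, each length and each $k$. Two tests remain:

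- A closed walk without $h$ passes exactly if $k=0$ and $b<0$.
- A walk closed by the edge $h$ passes exactly if $2^by^{2^k}<y^2+2y$ for all $y>0$. This means $k=0$ and $b\le1$, or $k=1$ and $b\le0$.

So for the matrices of Theorem 3, the cycle condition is decidable in polynomial time, while the summation condition is coNP-hard.

### 4.2 Geometrical interpretation

Ideal circuits compute support functions of polygons. A maximum corresponds to the convex hull of a union, and a sum to a Minkowski sum. For polygons inside the unit disc, a maximum takes the union of the sets of contact with the circle, and an average takes their intersection. These are the two logical operations in the reduction.

The gain $h$ turns the amplitude $r$ into the direction $\theta(r)$. By (5), the small-gain condition then asks whether a polygon stays inside the circle in all these directions. An arc of angle $\delta$ deviates from its chord by order $\delta^2$, so a margin $\varepsilon$ distinguishes about $\varepsilon^{-1/2}$ directions. This accounts for the exponent in all three theorems.

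## 5 Application to cooperative systems

Take $\lambda_i=\kappa_i=1$ and $u=0$ in (3). On the invariant set $\mathbb R^n_+$ the network becomes
$$\dot x_i=\sum_j\big(A_{ij}x_j+B_{ij}x_j^2\big),\tag{9}$$
where $A$ and $B$ have entries in $\{0,\pm1,\pm2\}$ and are nonnegative off the diagonal. Such a system is cooperative. For $B=0$ its stability can be decided by linear programming.

**Corollary 13.** It is coNP-hard to decide whether the origin is globally asymptotically stable on $\mathbb R^n_+$ for a system (9) with these restrictions on $A$ and $B$. It is also coNP-hard to decide whether a network (3) with $\lambda_i=\kappa_i=1$ is ISS.

*Proof.* Use the matrices from the proof of Theorem 3. If the formula is unsatisfiable, then (2) holds. The network is ISS by [6, Theorem 4], and so it is globally asymptotically stable for $u=0$.

If the formula is satisfiable, then $\Gamma(s)\ge s$ for some $s\ne0$, so the right-hand side of (9) is nonnegative at $s$. The solution of a cooperative system from such a point is nondecreasing [20, Proposition 3.2.1]. Hence it does not tend to zero. ∎

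## 6 Conclusions

For additive gains, the analogy between the small-gain condition and the spectral radius test does not extend to efficient verification, unless P = NP. One entry that is not a power function suffices for this. For the gains in $\mathcal G$, the cost of verification grows with exponent $1/2$ in the inverse margin, and this is optimal under SETH. For irreducible elementary networks the same exponent gives the worst-case number of pieces of a common Lyapunov function along a ray.

We do not know whether the cycle condition becomes hard when many gains are not power functions. It is also open whether the bound $2^{c\sqrt n}$ of Theorem 12 can be raised to $2^{cn}$ with a fixed finite list of gains.
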